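# DROP: Deflated Root Probing and the Matrix–Vector Complexity of Sparse Inverse Cholesky Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse inverse Cholesky factor that best fits a Gaussian in Kullback–Leibler (KL) divergence is determined by small principal subblocks of the covariance. We ask how many matrix–vector products (mat–vecs) are needed to come within $\varepsilon n$ of this optimum, for an $n\times n$ covariance with spectrum in $[1,\kappa]$ and a prescribed pattern with at most $s$ nonzeros per column. Put $m=s/\varepsilon$. For banded and block-diagonal patterns the answer is
$$\Theta\big(\min\{m\sqrt\kappa,\ n^{1/3}m^{2/3}\}\big),$$
provided that $\varepsilon$ and $1/\kappa$ are below absolute constants, $\log n\le m\le n$, and $\log\log\kappa=O((n/m)^{1/3})$. The upper bound holds for every pattern. It comes from Deflated Root Probing (DROP), an algorithm that recovers a list of nonsingular principal subblocks to relative accuracy, even when the full matrix is singular. The lower bound holds for all adaptive randomized algorithms. Its proof uses a sum rule for block Jacobi matrices to show that, on a suitable random matrix, the cost of Krylov depth cannot be shared between probes. All results assume exact arithmetic.

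## 1 Introduction

Sparse Cholesky factors of the precision matrix are a standard way to make large Gaussian models tractable. They are called Vecchia approximations in statistics and factorized sparse approximate inverses in numerical linear algebra [2–5]. For a given pattern, the KL-optimal factor has a closed form in terms of small principal subblocks of the covariance $A$.

Yeon, Ghosal and Anitescu [1], motivated by Kalman filtering, study how to *evaluate* the KL divergence of such a factor. They use two access models. Their BOLT estimator applies block Lanczos through mat–vecs. Their Subblock SLQ estimator reads principal subblocks and gives a proxy divergence when $A$ is singular. Their work suggests two questions. How many mat–vecs does it take to *find* a nearly optimal factor? And what does subblock access cost when it is paid for in mat–vecs?

Subblocks are inverted in these computations, so they are needed to *relative* accuracy. Samples from $\mathcal N(0,A)$ provide this, but polynomial sampling methods spend about $\sqrt\kappa$ mat–vecs per sample. For an ill-conditioned covariance, that is no better than reading all $n$ columns.

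We answer both questions.

(1) We give the *DROP* algorithm. It recovers any polynomially long list of $s\times s$ principal subblocks, with spectra in $[1,\kappa]$, to constant relative accuracy. It uses
$$O\big(n^{1/3}(s+\log n)^{2/3}+(s+\log n)\log\log\kappa\big)$$
mat–vecs (Theorem 2.3). The full matrix need only be positive semidefinite.

(2) For every pattern with at most $s$ nonzeros per column, DROP gives a factor within $\varepsilon n$ of the optimal KL divergence. The leading term of the cost is $n^{1/3}(s/\varepsilon+\log n)^{2/3}$ (Theorem 2.4).

(3) For banded and block-diagonal patterns we prove a lower bound against all adaptive algorithms (Theorem 3.1). In the range given in the abstract, it matches the upper bound in $n$, $s$, $\varepsilon$ and $\kappa$ simultaneously, up to an absolute constant.

(4) We deduce that estimating the whole diagonal to small constant relative error requires $\Omega(n^{1/3})$ mat–vecs in the worst case. We also deduce that $m$ Gaussian samples require $\Omega(m\sqrt\kappa)$ mat–vecs, when $m$ and $\kappa$ exceed absolute constants and $n\ge m\kappa^{3/2}$ (Section 3.1).

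### 1.1 Related Works and Connections

**Structured approximation.** The best approximation with a fixed sparsity pattern in the Frobenius norm can be matched within a factor $1+\varepsilon$ using $O(s/\varepsilon)$ mat–vecs, and this is optimal in the worst case [7]; see also [8]. That cost is independent of $n$. Our lower bound shows that the KL problem behaves differently. Schäfer and Owhadi [6] recover sparse Cholesky factors from polylogarithmically many mat–vecs, for solution operators of elliptic equations. Bounds for stochastic diagonal estimation [9, 10] depend on off-diagonal mass or are relative to the trace. We know of no earlier $o(n)$ bound for our problem that covers all covariances with polynomially bounded condition number. Table 1 compares the access models.

*Table 1. Cost of excess KL divergence $\varepsilon n$ for a banded pattern, with $m=s/\varepsilon$, in the range given in the abstract.*

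| Access to $A$ | Cost | Source |
|---|---|---|
| Entries | $O(ns^2)$, for the exact optimum | [3, 4] |
| Samples from $\mathcal N(0,A)$ | $O(m)$ | standard; follows from Lemma 1.1 |
| Mat–vecs | $\Theta(\min\{m\sqrt\kappa,\ n^{1/3}m^{2/3}\})$ | Theorems 2.4 and 3.1 |

**Algorithmic ingredients.** DROP combines four known ideas. Probing a square root to obtain relative errors is used by Spielman and Srivastava [11]. Balancing deflation against polynomial degree gives a factor $n^{1/3}$ in the spectral-sum algorithms of Musco et al. [12]. Our scaling matrix is a D-optimal design [13, 14]. Improving a spectral approximation in rounds resembles the homotopy of [15].

**Query lower bounds.** Simchowitz, El Alaoui and Recht [16] use Gaussian conditioning and a determinant potential to bound the cost of finding several eigenvectors. Chewi et al. [17] reduce adaptive algorithms to block Krylov methods; see [18] for linear systems. That reduction replaces $q$ queries by about $q^2$ Krylov vectors, which is too wasteful here. We use the Killip–Simon sum rule [19] in its block form [20], and we prove the case we need. The link between sum rules and Gaussian ensembles is due to Gamboa, Nagel and Rouault [21]. To our knowledge, their use for query lower bounds is new.

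### 1.2 Notation

We write $A_S$ for the principal subblock indexed by $S$, $\preceq$ for the semidefinite order, and $\|\cdot\|$ for the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout,
$$f(\lambda)=\lambda-1-\log\lambda .$$
A $\mathrm{GOE}_r$ matrix is a symmetric $r\times r$ matrix with independent centered Gaussian entries, of variance $1/r$ above the diagonal and $2/r$ on it. The semicircle law on $[-2,2]$ is $\mu_{\rm sc}$.

Algorithms may be randomized and adaptive, and they know $\kappa$. Their cost is the number of products $x\mapsto Ax$.

### 1.3 Sparse Inverse Cholesky Approximation as a Subblock Problem

An *$s$-pattern* consists of sets $S_j\subset\{j,\dots,n\}$ with $j\in S_j$ and $|S_j|\le s$. A factor $L$ is *admissible* if its $j$th column $\ell_j$ is supported on $S_j$ and $L_{jj}>0$. Define $F_j(\ell)=\frac12\ell^TA\ell-\log\ell(j)$. Then
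$$D_{\rm KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(0,(LL^T)^{-1})\big)=\tfrac12\operatorname{tr}f(L^TAL)=\sum_jF_j(\ell_j)-\tfrac n2-\tfrac12\log\det A .$$
The minimizer [3, 4] has columns
$$\ell_j^*=A_{S_j}^{-1}e_j\big/\big(e_j^TA_{S_j}^{-1}e_j\big)^{1/2}.\tag{1.1}$$
The *excess KL divergence* of $L$ is
$$\mathcal R(L)=\sum_j\big(F_j(\ell_j)-F_j(\ell_j^*)\big).$$
It remains defined for singular $A$ as long as every $A_{S_j}$ is nonsingular.

For a symmetric estimate $\widehat A$, put $\Delta_S=A_S^{-1/2}(\widehat A_S-A_S)A_S^{-1/2}$.

**Lemma 1.1 (Plug-in factor).** *Suppose $\|\Delta_{S_j}\|\le1/2$ for all $j$. Let $\widehat L$ be given by (1.1) with $\widehat A$ in place of $A$. Then*
$$\mathcal R(\widehat L)\le3\sum_j\|\Delta_{S_j}\xi_j\|^2,$$
*where $\xi_j=A_{S_j}^{1/2}\ell_j^*$ is a unit vector.*

## 2 Deflated Root Probing

Let $A\succeq0$, and let $\mathcal S$ be a list of index sets of size at most $s$ such that
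$$I\preceq A_S\preceq\kappa I\quad(S\in\mathcal S),\qquad\kappa\ge16.\tag{2.1}$$
We may assume that the sets cover all indices, since otherwise we restrict $A$ to their union. Put $m_0=s+\log(n|\mathcal S|)$.

DROP maintains *envelopes* $E_S\succeq A_S$. It uses them to rescale $A$ to have trace at most $n$. Deflating $r$ directions then leaves norm $O(n/r)$, so a rough square root costs $O(\sqrt{n/r})$ mat–vecs per probe. Probing this root tightens the envelopes. Balancing $r$ against $m\sqrt{n/r}$ gives the cost $(nm^2)^{1/3}$.

The next two lemmas supply the scaling and the root. Proofs of all lemmas and theorems are in Appendix A.

**Lemma 2.1 (Scaling).** *From matrices $E_S\succ0$ one can compute, without mat–vecs, a matrix $\Sigma\succ0$ with $\Sigma_S\preceq2E_S$ for all $S\in\mathcal S$. If $A_S\preceq E_S$ for all $S\in\mathcal S$, then $\operatorname{tr}(\Sigma^{-1}A)\le n$.*

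**Lemma 2.2 (Polynomial root).** *For $t,\delta>0$ there is an explicit polynomial $h$ of degree $O(1+\sqrt{t/\delta})$ such that, on $[0,t]$,*
$$\tfrac1{100}\min\{x,x^2/\delta\}\le h(x)^2\le x,\qquad x-h(x)^2\le3\delta .$$

---

**Algorithm 2.1. Deflated Root Probing (DROP)**

**Input:** mat–vec access to $A$, the list $\mathcal S$, the bound $\kappa$, and a probe count $m$.

*Subroutine* Probe$(\delta,b)$:

- Obtain $\Sigma$ from the current envelopes by Lemma 2.1. Let $M=\Sigma^{-1/2}A\Sigma^{-1/2}$.
- Let $r=b+\lceil(nb^2/\delta)^{1/3}\rceil$ and draw a standard Gaussian $\Omega\in\mathbb R^{n\times r}$. Set $M_0=M\Omega(\Omega^TM\Omega)^\dagger\Omega^TM$, $\ M_1=M-M_0$ and $A_0=\Sigma^{1/2}M_0\Sigma^{1/2}$.
- Take $h$ from Lemma 2.2 with $t=16n/r$. For independent standard Gaussian vectors $g_1,\dots,g_b$, compute
$$w_i=\Sigma^{1/2}g_i,\qquad y_i=\Sigma^{1/2}h(M_1)g_i,\qquad z_i=\Sigma^{1/2}\big(M_1-h(M_1)^2\big)g_i .$$

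*Main routine:*

1. If $m>n$ or $\log\log\kappa>n$, read $A$ with $n$ mat–vecs and return it.
2. Set $\rho=\kappa$ and $E_S=\kappa I$.
3. While $\rho>303^8$, run Probe$(\rho^{1/2},b)$ with $b=\lceil Cm_0\rceil$, and update
$$E_S\leftarrow\Big(A_0+\rho^{-1/4}\Sigma+\frac{200\rho^{3/4}}b\sum_iy_iy_i^T\Big)_S,\qquad\rho\leftarrow\rho^{7/8}.$$
4. Run Probe$(1/(2\rho),m)$.

**Output:** $\displaystyle\widehat A=A_0+\frac1m\sum_i\Big(y_iy_i^T+\tfrac12(z_iw_i^T+w_iz_i^T)\Big)$.

---

**Theorem 2.3 (DROP estimator).** *Assume (2.1) and $m\ge Cm_0$. DROP uses*
$$O\big((nm^2)^{1/3}+m_0\log\log\kappa\big)$$
*mat–vecs. With probability at least $0.95$ over the steps preceding the last $m$ probes, the following hold conditionally on those steps.*

1. *$\mathbb E\widehat A=A$.*
2. *If $u,v$ are supported on the same $S\in\mathcal S$, then $\operatorname{Var}(u^T\widehat Av)\le C(u^TAu)(v^TAv)/m$.*
3. *With probability at least $0.99$, $\ \max_{S\in\mathcal S}\|\Delta_S\|\le C\sqrt{m_0/m}$.*

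*If also $A\preceq\kappa I$, the same conclusions can be obtained with $O(m\sqrt\kappa)$ mat–vecs.*

**Theorem 2.4 (Nearly KL-optimal factor).** *Let $A\succeq0$ satisfy (2.1) on the sets of an $s$-pattern. Let $0<\varepsilon\le1$ and $\bar m=s/\varepsilon+\log n$. With probability at least $0.8$, an admissible $L$ with $\mathcal R(L)\le\varepsilon n$ can be found using*
$$O\big((n\bar m^2)^{1/3}+(s+\log n)\log\log\kappa\big)$$
*mat–vecs. If also $A\preceq\kappa I$, then $O(\bar m\sqrt\kappa)$ mat–vecs suffice.*

**Remark 1.** Apart from mat–vecs, DROP performs polynomially many dense matrix operations in $n$ and $|\mathcal S|$. We have optimized neither this work nor the constants.

## 3 Lower Bounds for Adaptive Algorithms

Call an $s$-pattern *full* if there are $\lfloor n/s\rfloor$ disjoint blocks of $s$ indices such that $i\in S_j$ whenever $i\ge j$ lie in the same block. The band $S_j=\{j,\dots,\min(j+s-1,n)\}$ is full. So is the block-diagonal pattern with blocks of size $s$.

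**Theorem 3.1 (Lower bound).** *There are absolute constants $c,\varepsilon_0,\kappa_0>0$ with the following property. Fix a full $s$-pattern, $\kappa\ge\kappa_0$ and $s/n\le\varepsilon\le\varepsilon_0$, and put $m=s/\varepsilon$. Suppose that, for every $A$ with $I\preceq A\preceq\kappa I$, an algorithm returns an admissible $L$ with $\mathcal R(L)\le\varepsilon n$ with probability at least $2/3$. Then in the worst case it uses at least*
$$c\,\min\{m\sqrt\kappa,\ (nm^2)^{1/3}\}$$
*mat–vecs.*

At $\varepsilon=s/n$ the bound is $\Omega(n)$, so it is also $\Omega(n)$ for all smaller $\varepsilon$. Theorems 2.4 and 3.1 together give the statement in the abstract.

The hard instance hides a block-diagonal signal under noise that has trace $O(n)$ and eigenvalues at every scale up to $t$. Let $t\le n$ be a power of two. For $0\le a\le\log_2t$, set
$$t_a=2^a,\qquad r_a=\Big\lceil\frac nt\Big(\frac t{t_a}\Big)^{3/4}+n\,t_a^{-5/4}\Big\rceil,\qquad T_a=\frac{t_a}2(3I+W_a),$$
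where the $W_a\sim\mathrm{GOE}_{r_a}$ are independent. Summing geometric series gives
$$n':=\sum_ar_a\le\sum_ar_at_a\le15n.\tag{3.1}$$
Let $T=\bigoplus_aT_a$. Let $G\in\mathbb R^{n\times n'}$ be independent of $T$, with independent $\mathcal N(0,1/n)$ entries. The noise matrix is $N=GTG^T$.

A query $x$ produces noise of size about $\|TG^Tx\|$. The next theorem says that each query direction with noise $O(1)$ costs about $\sqrt t$ mat–vecs, however the work is shared between directions.

**Theorem 3.2 (Few quiet directions).** *Let $6q\le n/t$. Suppose an adaptive algorithm applies $N$ to orthonormal vectors $X=[x_1,\dots,x_q]$, and put $\Gamma=X^TGT^2G^TX$. Then*
$$\mathbb E\operatorname{tr}(I+\Gamma)^{-1}\le Cq/\sqrt t .$$

The top scale may have only $O(q)$ dimensions, so concentration cannot hold uniformly over all Krylov vectors the algorithm might form. We use the following lemma instead. It bounds the total distortion of the spectral density seen by the algorithm.

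**Lemma 3.3 (Sum rule for adaptive Krylov spaces).** *Let $r\ge6q$ and $W\sim\mathrm{GOE}_r$. Let $\Omega\in\mathbb R^{r\times q}$ be independent of $W$, with independent $\mathcal N(0,1/r)$ entries. Let $\lambda=\lambda(w)$ be a real affine function. Suppose $V=[v_1,\dots,v_q]$ satisfies*
$$V=\Omega+\lambda(W)VK,$$
*where $K$ is strictly upper triangular. Suppose column $k$ of $K$ depends only on $Wv_1,\dots,Wv_{k-1}$ and on randomness, including $\Omega$, that is independent of $W$. Put $\Phi(\lambda)=(I-\lambda K)^{-1}$. Then there is a random matrix function $Y(w)$, positive definite almost everywhere, such that*
$$V^T\lambda(W)^2V\succeq\int\lambda^2\,\Phi(\lambda)^TY(w)\Phi(\lambda)\,d\mu_{\rm sc}(w),\qquad\mathbb E\int\operatorname{tr}f(Y)\,d\mu_{\rm sc}\le\frac{12q^2}r .$$

### 3.1 Applications to Subblock Access and Sampling

**Corollary 3.4 (Cost of subblock access).** *Partition the indices into blocks of size $s$, with at most one smaller block. Let $\kappa\ge\kappa_0$ and $s/n\le3\eta^2\le\varepsilon_0$. Suppose that, for every $I\preceq A\preceq\kappa I$, an algorithm achieves $(1-\eta)A_S\preceq\widehat A_S\preceq(1+\eta)A_S$ on all blocks with probability at least $2/3$. Then it needs*
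$$\Omega\big(\min\{s\eta^{-2}\sqrt\kappa,\ n^{1/3}s^{2/3}\eta^{-4/3}\}\big)$$
*mat–vecs.*

*Proof.* For the block-diagonal pattern, Lemma 1.1 gives $\mathcal R(\widehat L)\le3\eta^2n$. Apply Theorem 3.1. ∎

Theorem 2.3 attains this bound with $s+\log n$ in place of $s$, up to its additive $\log\log\kappa$ term. The case $s=1$ is diagonal estimation. For $\eta\le1/2$, the recovered blocks satisfy $|\operatorname{tr}f(\widehat A_S)-\operatorname{tr}f(A_S)|\le\eta(\operatorname{tr}A_S+2s)$. They therefore also approximate the terms that Subblock SLQ averages in the proxy KL divergence of [1].

**Corollary 3.5 (Cost of many samples).** *Let $m\ge C$, $\kappa\ge\kappa_0$ and $n\ge m\kappa^{3/2}$. Suppose that, for every $I\preceq A\preceq\kappa I$, an algorithm's output is within total variation distance $0.1$ of $\mathcal N(0,A)^{\otimes m}$. Then it needs $\Omega(m\sqrt\kappa)$ mat–vecs.*

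*Proof.* Use the diagonal pattern, and let $L_{jj}^{-2}$ be the empirical second moment of coordinate $j$. For exact samples, $\mathbb E\mathcal R(L)=\frac n2\mathbb Ef(m/\chi_m^2)\le n/(m-2)$. So the algorithm's samples give $\mathcal R(L)\le10n/(m-2)$ with probability at least $0.8$. Apply Theorem 3.1. ∎

## 4 Conclusion

For full patterns, in the stated range of parameters, the mat–vec complexity of nearly KL-optimal sparse inverse Cholesky approximation is $\Theta(\min\{m\sqrt\kappa,(nm^2)^{1/3}\})$ with $m=s/\varepsilon$. The cost grows as the number of probes times the Krylov depth until $\kappa$ reaches $(n/m)^{2/3}$, and then it saturates.

Our guarantee is additive, at $\varepsilon$ per coordinate. We do not address multiplicative guarantees when the optimal divergence is much smaller than $n$. Nor do we determine the complexity for patterns that are not full, or whether the $\log\log\kappa$ term is necessary.

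## Appendix A. Proofs of Theoretical Results

We use four standard facts.

**(G1) Adaptive conditioning.** Suppose a Gaussian vector is observed through linear maps, each chosen from the earlier observations. Its conditional law is then the same as if the realized maps had been fixed in advance. This follows by induction on the observations.

**(G2) Nets and Bernstein's inequality** [22]. The norm of a symmetric $s\times s$ matrix is at most twice the largest absolute value of its quadratic form on a fixed set of at most $9^s$ unit vectors. A product of two centered Gaussians has subexponential norm at most $C$ times the product of their standard deviations. An average of $m$ independent variables with subexponential norm $O(1)$ deviates from its mean by more than $\eta\le1$ with probability at most $2e^{-cm\eta^2}$. For standard Gaussian $g$ and symmetric $T$,
$$\mathbb P\big(|g^TTg-\operatorname{tr}T|>C(\|T\|_F\sqrt u+\|T\|u)\big)\le2e^{-u}.$$

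**(G3) Norms** [23]. For $W\sim\mathrm{GOE}_r$, $\ \mathbb P(\|W\|>3)\le2e^{-r/4}$. For $G$ as in Section 3, $\ \mathbb P(\|G\|>2+\sqrt{n'/n})\le e^{-n/2}$.

**(G4) Escape through a mesh** ([24], with Gaussian concentration). Let $\Omega\in\mathbb R^{n\times r}$ be standard Gaussian. A closed set of unit vectors with Gaussian width $\omega<r/\sqrt{r+1}$ meets $\ker\Omega^T$ with probability at most $\exp(-\frac12(r/\sqrt{r+1}-\omega)^2)$.

### A.1 Proof of Lemma 1.1

Fix $j$ and write $\Delta=\Delta_{S_j}$. In the variable $\xi=A_{S_j}^{1/2}\ell$, the objective is $F(\xi)=\frac12\|\xi\|^2-\log\langle\xi_j,\xi\rangle$ up to a constant. Its minimizer is $\xi_j$.

The plug-in column minimizes $\widehat F=F+\frac12\xi^T\Delta\xi$. This function is $\frac12$-strongly convex, and its gradient at $\xi_j$ is $\Delta\xi_j$. Its minimizer $\xi_j+d$ therefore has $\|d\|\le2\|\Delta\xi_j\|$. From $\widehat F(\xi_j+d)\le\widehat F(\xi_j)$ we get
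$$F(\xi_j+d)-F(\xi_j)\le-d^T\Delta\xi_j-\tfrac12d^T\Delta d\le3\|\Delta\xi_j\|^2.\qquad∎$$

### A.2 Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* Let $\mathcal V$ be the set of vectors $v$ that are supported on some $S\in\mathcal S$ and satisfy $v^TE_Sv\le1$. For a probability measure $\pi$ on $\mathcal V$, put $P=n\int vv^Td\pi$. If $A_S\preceq E_S$ for all $S$, then $\operatorname{tr}(PA)\le n$.

Start with $\pi$ uniform on the columns of all the $E_S^{-1/2}$, padded with zeros. The resulting $P_0$ is positive definite, and every $P$ of the above form satisfies $P\preceq s|\mathcal S|P_0$.

While some $v\in\mathcal V$ has $v^TP^{-1}v>2$, replace $\pi$ by $(1-\alpha)\pi+\alpha\delta_v$ with $\alpha=1/(4n)$. This multiplies $\det P$ by at least $(1-\alpha)^n(1+2\alpha n)\ge9/8$. The process therefore stops within $O(n\log(2s|\mathcal S|))$ steps. At that point $\Sigma=P^{-1}$ satisfies $\Sigma_S\preceq2E_S$. ∎

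*Lemma 2.2.* Let $k$ be the least odd integer with $k\ge\sqrt{t/\delta}$. The function $\sin(k\arcsin u)$ is a Chebyshev polynomial up to sign, so $\psi(u)=(\sin(k\arcsin u)/u)^4$ is an even polynomial. It satisfies $\psi(u)\le\min\{k^4,u^{-4}\}$ on $[0,1]$, and $\psi\ge(2k/\pi)^4\ge k^4/7$ on $[0,1/k]$. Hence $k^3/7\le\int_0^1\psi\le4k^3/3$.

The odd polynomial $\sigma(w)=\int_0^w\psi\big/\int_0^1\psi$ therefore satisfies, on $(0,1]$,
$$\tfrac1{10}\min\{1,kw\}\le\sigma(w)\le1,\qquad1-\sigma(w)\le\tfrac73(kw)^{-3}.$$
Set $h(x)=\sqrt x\,\sigma(\sqrt{x/t})$, a polynomial of degree $2k-1$. Put $\delta'=t/k^2\le\delta$. The bounds on $h^2$ follow at once, and
$$x-h(x)^2\le\min\{x,\tfrac{14}3\delta'\sqrt{\delta'/x}\}\le3\delta'.\qquad∎$$

### A.3 Proofs of Theorems 2.3 and 2.4

If line 1 applies, the claims are immediate. So assume $m\le n$ and $\log\log\kappa\le n$.

**Cost.** A call to Probe uses
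$$r+O\big(b(1+\sqrt{n/(r\delta)})\big)=O\big(b+(nb^2/\delta)^{1/3}\big)$$
mat–vecs. The loop has $O(\log\log\kappa)$ rounds, and the sum of $\rho^{-1/6}$ over these rounds is $O(1)$. The last call has $1/\delta=O(1)$. Adding these costs gives the stated bound.

**Deflation.** Suppose the envelopes satisfy $A_S\preceq E_S$, so that $\operatorname{tr}M\le n$. We have $M_0=M^{1/2}\Pi M^{1/2}$, where $\Pi$ projects onto the range of $M^{1/2}\Omega$. Hence $M_0,M_1\succeq0$, and
$$\|M_1\|=\max\{\|M^{1/2}v\|^2:\ \|v\|\le1,\ \Omega^TM^{1/2}v=0\}.$$
If this exceeds $t=16n/r$, then $\ker\Omega^T$ contains a unit vector of the ellipsoid $\{t^{-1/2}M^{1/2}v:\|v\|\le1\}$. That ellipsoid has Gaussian width at most $\sqrt{n/t}=\sqrt r/4$. By (G4), $M_1\preceq tI$ except with probability $e^{-r/10}$.

**The loop.** We show that the invariant
$$A_S\preceq E_S\preceq\rho A_S\quad(S\in\mathcal S)$$
is preserved. It holds initially by (2.1).

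The vectors $y_i$ have covariance $H=\Sigma^{1/2}h(M_1)^2\Sigma^{1/2}\preceq A$. Let $\widehat H=b^{-1}\sum_iy_iy_i^T$. By (G2), $\frac12H_S\preceq\widehat H_S\preceq\frac32H_S$ for all $S$, except with probability $2|\mathcal S|9^se^{-cb}$.

For $0<\gamma\le\delta$, Lemma 2.2 gives $x\le\gamma+100(\delta/\gamma)h(x)^2$ on $[0,t]$. To see this, treat $x\le\gamma$ and $x>\gamma$ separately. Taking $\delta=\rho^{1/2}$ and $\gamma=\rho^{-1/4}$ yields
$$A\preceq A_0+\rho^{-1/4}\Sigma+100\rho^{3/4}H .$$
So the new envelope dominates $A_S$. Since $A_0\preceq A$ and $\Sigma_S\preceq2\rho A_S$, it is also at most
$$(1+2\rho^{3/4}+300\rho^{3/4})A_S\preceq\rho^{7/8}A_S.$$
There are $O(n)$ calls, each with $r\ge b\ge Cm_0$. For large $C$, all the deflations and envelope updates therefore succeed together with probability at least $0.95$.

**The last probes.** Now $\delta\Sigma_S\preceq A_S$. Since $\mathbb Ez_iw_i^T=A-A_0-H$, the estimator is unbiased.

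Let $u$ be supported on $S$ with $u^TAu=1$. By Lemma 2.2,
$$\operatorname{Var}(u^Ty_i)\le1,\qquad\operatorname{Var}(u^Tw_i)\le1/\delta,\qquad\operatorname{Var}(u^Tz_i)\le9\delta^2\,u^T\Sigma u\le9\delta .$$
For two such vectors $u,v$, each of the $m$ random summands of $u^T\widehat Av$ thus has subexponential norm $O(1)$. This proves claim 2. Claim 3 follows from (G2) and a union bound over $\mathcal S$.

If $A\preceq\kappa I$, run only the last probes, with $\Sigma=I$, $M_0=0$, $t=\kappa$ and $\delta=1$. The same argument applies, and the cost is $O(m\sqrt\kappa)$. This proves Theorem 2.3.

**The factor.** Apply Theorem 2.3 to the sets $S_j$ with $m=\lceil C\bar m\rceil$. Claim 3 gives $\|\Delta_{S_j}\|\le1/2$ for all $j$. Claim 2 gives $\mathbb E\|\Delta_{S_j}\xi_j\|^2=O(s/m)$. Lemma 1.1 and Markov's inequality now prove Theorem 2.4. ∎

### A.4 Proof of Lemma 3.3

**Step 1: the revealed entries.** Let $\mathcal K_k$ be the span of the columns of $\Omega$ and of $Wv_1,\dots,Wv_{k-1}$. By the recursion, $\mathcal K_k$ is also spanned by $v_1,\dots,v_k$, the last $q-k$ columns of $\Omega$, and $Wv_1,\dots,Wv_{k-1}$.

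Suppose inductively that $\dim\mathcal K_k=q+k-1$. Then $v_1,\dots,v_k$ are linearly independent. Let $u_1,\dots,u_k$ be their Gram–Schmidt vectors. By (G1), given the past, the compression of $W$ to $\{u_1,\dots,u_{k-1}\}^\perp$ still has GOE entries with the original variances. Therefore
$$\beta_k^2:=\operatorname{dist}(Wu_k,\mathcal K_k)^2\sim\chi^2_{r-q-k+1}/r .$$
In particular $\beta_k>0$ almost surely, which continues the induction.

Write $V=UR$ with $U=[u_1,\dots,u_q]$. Write $WU=UJ+U'B$, where $J=U^TWU$ and $U'$ has $q$ orthonormal columns orthogonal to $U$. Let $\Pi_k$ project onto $\{u_1,\dots,u_k\}^\perp$. Then
$$\mathbb E\big[\tfrac12\|J\|_F^2+\|B\|_F^2\big]=\sum_k\mathbb E\big[\tfrac12J_{kk}^2+\|\Pi_kWu_k\|^2\big]=\sum_k\frac{r-k+1}r\le q.\tag{A.1}$$

Because $K$ is strictly triangular, $[\Omega,WV]$ and $[V,WV]$ differ by a right factor of determinant one. Equating their Gram determinants and cancelling $\det(R)^2$ gives
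$$\det(R)^2\det(B)^2=\det(\Omega^T\Omega)\prod_k\beta_k^2 .$$
The right side is a product of $2q$ variables, each distributed as $\chi_\nu^2/r$ for some $\nu$ with $\nu-2\ge r-3q$. Jensen's inequality applied to $1/\chi^2_\nu$ gives $\mathbb E\log\chi^2_\nu\ge\log(\nu-2)$. Hence
$$-\mathbb E\log\big(\det(R)^2\det(B)^2\big)\le-2q\log(1-3q/r)\le12q^2/r.\tag{A.2}$$

**Step 2: a free extension.** Consider the semi-infinite symmetric block Jacobi matrix with diagonal blocks $J,0,0,\dots$ and subdiagonal blocks $B,I,I,\dots$. Let $\mu$ be the $q\times q$ spectral measure of its first block. The moments of $\mu$ of orders $0,1,2$ are $I$, $J$ and $J^2+B^TB$. These equal $U^TW^iU$ for $i=0,1,2$. Since $\Omega=UR-\lambda(W)URK$, it follows that
$$V^T\lambda(W)^2V=\int\lambda^2R^T\,d\mu\,R,\qquad\Omega^T\Omega=\int(I-\lambda K)^TR^T\,d\mu\,R(I-\lambda K).\tag{A.3}$$

Write $w=\zeta+1/\zeta$ with $|\zeta|<1$. The Stieltjes transform of $\mu_{\rm sc}$ is $-\zeta$. By a Schur complement, that of $\mu$ is
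$$\mathcal M(w)=(J-w+\zeta B^TB)^{-1}.$$
At $w=2\cos\theta+i0$ we have $\zeta=e^{-i\theta}$ and $\operatorname{Im}\mathcal M=\sin\theta\,\mathcal M^*B^TB\mathcal M$. Also $d\mu_{\rm sc}/dw=\sin\theta/\pi$. So the absolutely continuous part of $\mu$ has density $\mu'=\mathcal M^*B^TB\mathcal M$ with respect to $\mu_{\rm sc}$.

Define
$$Y=(I-\lambda K)^TR^T\mu'R(I-\lambda K).$$
Dropping the rest of $\mu$ in (A.3) proves the first claim of the lemma. It also gives $\int Y\,d\mu_{\rm sc}\preceq\Omega^T\Omega$, so
$$\mathbb E\int\operatorname{tr}Y\,d\mu_{\rm sc}\le q.\tag{A.4}$$
Since $\det(I-\lambda K)=1$, we have
$$\det Y=\frac{\det(R)^2\det(B)^2}{|D(\zeta)|^2},\qquad D(\zeta)=\det\big(I-\zeta J+\zeta^2(I-B^TB)\big).$$

**Step 3: the sum rule.** Factor $D(\zeta)=\prod_i(1-\alpha_i\zeta)$. For nonreal $\zeta$ in the open unit disc, the matrix $w-J-\zeta B^TB$ has definite imaginary part, so $D(\zeta)\ne0$. Thus every $\alpha_i$ with $|\alpha_i|>1$ is real.

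The Fourier series of the logarithm gives
$$\int_0^{2\pi}\log|1-\alpha e^{i\theta}|^2\,(1-\cos2\theta)\frac{d\theta}{2\pi}=\begin{cases}\frac12\operatorname{Re}\alpha^2,&|\alpha|\le1,\\ \log\alpha^2+\frac12\alpha^{-2},&\alpha\in\mathbb R,\ |\alpha|>1.\end{cases}$$
The second value is at most $\frac12\alpha^2$. Comparing coefficients of $\zeta^2$ in $\log D$, we obtain
$$\int\log|D|^2\,d\mu_{\rm sc}\le\tfrac12\sum_i\alpha_i^2=\tfrac12\|J\|_F^2+\|B\|_F^2-q .$$
By (A.1), the right side has nonpositive expectation. Combining this with (A.2) and (A.4) gives $\mathbb E\int(\operatorname{tr}Y-q-\log\det Y)\,d\mu_{\rm sc}\le12q^2/r$. ∎

### A.5 Proof of Theorem 3.2

**Step 1: reduction to Lemma 3.3.** Fix $T$. Answer query $k$ by revealing first $v_k=G^Tx_k$ and then $G(Tv_k)$. Let $\mathcal B_k=\operatorname{span}(Tv_1,\dots,Tv_{k-1})$.

Before query $k$, the action of $G$ on $\mathcal B_k$ is known. Hence so is the component of $v_k$ in $\mathcal B_k$. Since $x_k$ is orthogonal to the earlier queries, (G1) shows that the remaining component is distributed as the projection onto $\mathcal B_k^\perp$ of a fresh vector $\omega_k\sim\mathcal N(0,I/n)$. Likewise, $G(Tv_k)$ is conditionally Gaussian, with mean and covariance determined by the vectors revealed so far and $Tv_k$.

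The whole interaction can therefore be generated from Gaussian vectors drawn in advance, independently of $T$. In this simulation, $T$ is used only to form the products $Tv_k$, and
$$V=\Omega+TVK,\qquad\Omega=[\omega_1,\dots,\omega_q],$$
with $K$ strictly upper triangular and chosen adaptively.

Apply Lemma 3.3 to the rows belonging to scale $a$, multiplied by $\sqrt{n/r_a}$, with $\lambda=t_a(3+w)/2$. The matrix $K$ is the same at every scale. Let $\mu_a$ be the image of $\mu_{\rm sc}$ under this affine map, and regard $Y_a$ as a function of $\lambda$. Since $r_a\ge6q(t/t_a)^{3/4}$, we obtain
$$\Gamma\succeq\sum_a\frac{r_a}n\int\lambda^2\Phi^TY_a\Phi\,d\mu_a,\qquad\mathcal E_a:=\int\operatorname{tr}f(Y_a)\,d\mu_a,\qquad\mathbb E\mathcal E_a\le2q\Big(\frac{t_a}t\Big)^{3/4}.\tag{A.5}$$
On $[t_a,2t_a]$, the density of $\mu_a$ is at least $1/(2t_a)$.

**Step 2: a test measure.** Let $\Lambda\in[1,t/2]$ be a power of two. We construct a probability measure $\nu$ on $[\Lambda,2t]$ such that
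$$\frac{d\nu}{d\lambda}\le3\sqrt\Lambda\,\lambda^{-3/2},\qquad\int\log|1-z\lambda|\,d\nu\ge-4\sqrt{\Lambda/t}\quad(z\in\mathbb C).\tag{A.6}$$
Let $y=t^{-1}\cos^2\phi+\Lambda^{-1}\sin^2\phi$ with $\phi$ uniform on $[0,\pi/2]$. Then $y$ has the arcsine law on $[1/t,1/\Lambda]$. Let $u$ be independent of $y$, with density $1/(u\log2)$ on $[1,2]$. Take $\nu$ to be the law of $u/y$.

The density of $\nu$ at $\lambda$ is at most $\mathbb P(y\le2/\lambda)/(\lambda\log2)$, and $\mathbb P(y\le2/\lambda)\le\sqrt{2\Lambda/\lambda}$. This gives the first bound.

The classical formulas for the logarithmic potential of the arcsine law give, for every $z'\in\mathbb C$,
$$\mathbb E\log|y-z'|\ge\log\frac{\Lambda^{-1}-t^{-1}}4,\qquad\mathbb E\log y=2\log\frac{\Lambda^{-1/2}+t^{-1/2}}2 .$$
Put $\vartheta=\sqrt{\Lambda/t}\le1/\sqrt2$. The difference of the two right sides is $\log\frac{1-\vartheta}{1+\vartheta}\ge-4\vartheta$. Taking $z'=zu$ gives the second bound.

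On $[t_a,2t_a)$ we now have $d\nu/d\mu_a\le6\sqrt{\Lambda/t_a}$ and $r_a\lambda^2/n\ge t_a^{3/4}$. Set $Y=Y_a$ on this interval. Only scales with $t_a\ge\Lambda$ carry $\nu$-mass, so (A.5) implies
$$\Gamma\succeq\frac{\Lambda^{3/4}}6\int\Phi^TY\Phi\,d\nu,\qquad\int\operatorname{tr}f(Y)\,d\nu\le6\sum_a\sqrt{\Lambda/t_a}\;\mathcal E_a.\tag{A.7}$$

**Step 3: determinants.** Let $\gamma_1\le\dots\le\gamma_q$ be the eigenvalues of $\Gamma$. Let $\Psi\in\mathbb R^{q\times d}$ hold orthonormal eigenvectors for the first $d$ of them. Put
$$p(\lambda)=\det\big(\Psi^T\Phi(\lambda)^T\Phi(\lambda)\Psi\big).$$
Since $\det(I-\lambda K)=1$, Jacobi's identity shows that each $d\times d$ minor of $\Phi$ is, up to sign, a complementary minor of $I-\lambda K$. Such a minor has degree at most $q$. By Cauchy–Binet, $p$ is a polynomial of degree at most $2q$, *whatever the value of $d$*. Also $p(0)=1$. Factoring $p$ and using (A.6) gives
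$$\int\log p\,d\nu\ge-8q\sqrt{\Lambda/t}.$$

By interlacing, $\det(\Psi^T\Phi^TY\Phi\Psi)$ is at least $p$ times the product of the $d$ smallest eigenvalues of $Y$. Since $-\log y\le1+2f(y)$ for all $y>0$,
$$\log\det(\Psi^T\Phi^TY\Phi\Psi)\ge\log p-d-2\operatorname{tr}f(Y).$$
Combining these two bounds with (A.7) and the concavity of $\log\det$, we get
$$d\log\gamma_d\ge\log\det(\Psi^T\Gamma\Psi)\ge d\log\frac{\Lambda^{3/4}}{6e}-d_0\sqrt\Lambda,\tag{A.8}$$
where
$$d_0=\frac1{\sqrt t}\Big(8q+12\sum_a\sqrt{t/t_a}\;\mathcal E_a\Big).$$
Inequality (A.8) holds almost surely for all $d$ and $\Lambda$ at once. By (A.5), $\mathbb Ed_0\le Cq/\sqrt t$.

For $d_0\le d\le q$, choose $\Lambda$ to be the largest power of two not exceeding $(d/d_0)^2$. This is allowed because $(d/d_0)^2\le t/64$. Then (A.8) gives $\gamma_d\ge c(d/d_0)^{3/2}$. Therefore
$$\operatorname{tr}(I+\Gamma)^{-1}\le d_0+C\sum_{d\ge d_0}(d_0/d)^{3/2}\le Cd_0 .$$
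Taking expectations completes the proof. ∎

### A.6 Proof of Theorem 3.1

We will choose a large absolute constant $C_*\ge6$, and then choose $\varepsilon_0$ small in terms of $C_*$. The constants $C,C_1,C_2,C_3$ and $\kappa_0$ below depend on neither choice.

Let $t$ be the largest power of two with $t\le\min\{\kappa/\kappa_0,(n/m)^{2/3}\}$. Put
$$r=n/t,\qquad q=\lfloor m\sqrt t/C_*\rfloor,\qquad\tau^2=C_*/m .$$
Then $r\ge(nm^2)^{1/3}\ge m\ge1/\varepsilon_0$. Moreover $6q\le r$ and $\tau q\le\sqrt n$.

It suffices to show that $q$ queries are not enough. We may assume that the algorithm makes exactly $q$ orthonormal queries and returns an admissible factor on every symmetric input.

**Step 1: the instance.** Let $\Theta$ be symmetric and supported on the $\lfloor n/s\rfloor$ diagonal blocks of the full pattern. It has $p\ge ns/4$ free entries $\theta=(\Theta_{ij})_{i\ge j}$.

Under the *Gaussian prior*, these entries are independent $\mathcal N(0,\tau^2)$. The *truncated prior* conditions each block to have norm at most $1/2$. Since $\tau^2s=C_*\varepsilon$, each such event has probability at least $1/2$ when $\varepsilon_0$ is small. The truncated prior thus has density at most $2^p$ with respect to the Gaussian prior.

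Take $\Theta$, $N$ and $6Z\sim\mathrm{GOE}_n$ independent, and set
$$A=2I+\Theta+Z+N=c_TI+\Theta+\Xi,\qquad c_T=2+\frac{\operatorname{tr}T}n,\qquad\Xi=Z+N-\frac{\operatorname{tr}T}nI .$$

Under the truncated prior, the following hold together with probability at least $0.9$:
$$I\preceq A\preceq\kappa I,\qquad\max_j\|A_{S_j}\|\le C_1,\qquad\sum_j\|\Xi_{S_j}\|^2\le C\varepsilon n,\qquad\tau^2\operatorname{tr}(I+\Gamma)^{-1}\le C_2.\tag{A.9}$$

For the first bound, (G3) gives $\|W_a\|\le3$ for all $a$, $\|Z\|\le1/2$ and $\|G\|\le C$, with probability at least $0.99$. Then $0\preceq T\preceq3tI$, so $I\preceq A\preceq(3+Ct)I\preceq\kappa I$ for a suitable $\kappa_0$.

For the next two bounds, condition on such a $T$. By (3.1), $\operatorname{tr}T\le Cn$, $\ \|T\|/n\le3/r$ and $\|T\|_F^2/n^2\le C/r$. So (G2) gives
$$\mathbb P\Big(\|\Xi_{S_j}\|>C\Big(\sqrt{\tfrac{s+u}r}+\tfrac{s+u}r\Big)\Big)\le e^{-u}.$$
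Since $s+\log(100n)\le Cr$, a union bound proves the second bound. Integrating the tail gives $\mathbb E\|\Xi_{S_j}\|^2\le Cs/r\le C\varepsilon$, and Markov's inequality proves the third.

For the last bound, condition on $\Theta$ and $Z$. The algorithm is then an adaptive algorithm querying $N$. Apply Theorem 3.2 and Markov's inequality, noting that $\tau^2q/\sqrt t\le1$.

**Step 2: success confines $\theta$ to a small set.** Assume (A.9) and $\mathcal R(L)\le\varepsilon n$. Each $F_j$ is $1$-strongly convex, so $\sum_j\|\ell_j-\ell_j^*\|^2\le2\varepsilon n$.

The optimal column $\ell_j^*$ lies in the convex set of vectors supported on $S_j$ with $\|\ell\|\le1$ and $\ell(j)\ge C_1^{-1/2}$. Let $\bar\ell_j$ be the projection of $\ell_j$ onto this set. Projecting does not increase the distance to $\ell_j^*$. From $A_{S_j}\ell_j^*=e_j/\ell_j^*(j)$ we obtain
$$\big\|(c_TI+\Theta)_{S_j}\bar\ell_j-e_j/\bar\ell_j(j)\big\|\le2C_1\|\bar\ell_j-\ell_j^*\|+\|\Xi_{S_j}\| .$$

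For each pair $i\ge j$ in a common block, keep coordinate $i$ of the $j$th residual vector on the left. This defines an affine map $\mathcal L:\mathbb R^p\to\mathbb R^p$ of $\theta$, whose coefficients depend only on $L$ and $T$. We have shown that
$$\theta\in\mathcal U:=\{\theta':\|\mathcal L(\theta')\|^2\le C_3\varepsilon n\}.$$

The linear part of coordinate $(i,j)$ of $\mathcal L$ is $\Theta_{ij}\bar\ell_j(j)+\sum_{k>j}\Theta_{ik}\bar\ell_j(k)$. Order the pairs by decreasing $j$, with $(j,j)$ last in its column. In this order the linear part is triangular, with diagonal entries at least $C_1^{-1/2}$. Hence, for every output $L$,
$$\operatorname{vol}(\mathcal U)\le\big(2\pi eC_1C_3\varepsilon n/p\big)^{p/2}\le(C/m)^{p/2}.\tag{A.10}$$

Let $\mathcal G$ be the event that $\theta\in\mathcal U$ and $\tau^2\operatorname{tr}(I+\Gamma)^{-1}\le C_2$. If the algorithm meets its guarantee, then $\mathcal G$ has probability at least $0.9-1/3>1/2$ under the truncated prior.

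**Step 3: the posterior is spread out.** Now use the Gaussian prior. Condition on $T$, the algorithm's seed, its responses, and the vectors $v_k=G^Tx_k$. These determine $X$, $\Gamma$ and $\mathcal U$.

The successive observations are $G^Tx_k$ and $(\Theta+Z)x_k+G(Tv_k)$. Each is linear in $(\Theta,Z,G)$, with coefficients determined by earlier observations. By (G1), we may treat $X$ and $TV$ as fixed.

Let $X_\perp$ complete $X$ to an orthonormal basis. The data are equivalent to
$$G^TX,\qquad X^T\Theta X+X^TZX,\qquad X_\perp^T\Theta X+\big(X_\perp^TZX+X_\perp^TG\,TV\big).$$
The three noise terms are independent. The last has independent rows with covariance $(I/36+\Gamma)/n$. So the posterior of $\theta$ is Gaussian with precision $\tau^{-2}I+\mathcal F$, where $\mathcal F\succeq0$ and
$$\theta^T\mathcal F\theta\le18n\|X^T\Theta X\|_F^2+36n\operatorname{tr}(\Theta Q\Theta),\qquad Q=X(I+\Gamma)^{-1}X^T .$$

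Put $\pi_i=\|X^Te_i\|^2$, so that $\sum_i\pi_i=q$. The diagonal entry of $\mathcal F$ for the pair $(i,j)$ is at most $72n\pi_i\pi_j+36n(Q_{ii}+Q_{jj})$. Apply Hadamard's inequality, then $\log(1+x+y)\le\sqrt x+y$ and $2\sqrt{\pi_i\pi_j}\le\pi_i+\pi_j$. Each index occurs at most $2s$ times among the pairs, so
$$\log\det(I+\tau^2\mathcal F)\le ns\Big(\frac{9\tau q}{\sqrt n}+72\,\tau^2\operatorname{tr}(I+\Gamma)^{-1}\Big).$$

When $\tau^2\operatorname{tr}(I+\Gamma)^{-1}\le C_2$, the right side is at most $Cp$. The posterior density is then at most $(C/\tau^2)^{p/2}=(Cm/C_*)^{p/2}$ everywhere.

Together with (A.10), this shows that $\mathcal G$ has probability at most $(C/C_*)^{p/2}$ under the Gaussian prior. Under the truncated prior its probability is therefore at most $(4C/C_*)^{p/2}$. For large $C_*$ this is less than $1/2$, which contradicts Step 2.

So more than $q$ queries are needed. Finally,
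$$q+1>m\sqrt t/C_*\ge c\min\{m\sqrt\kappa,\ (nm^2)^{1/3}\}.\qquad∎$$
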